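# Bayes-Optimal Fine-Tuning in One Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much of the information in a selected dataset can gradient descent deliver to a task?* Guarantees for active fine-tuning describe the posterior of a linear Gaussian model, whereas the deployed model is trained with a few gradient steps. We determine the gap between the two in that model. For any dataset and any prediction target, we construct an order of the examples and nonnegative learning rates, without looking at labels, such that one epoch of plain SGD returns *exactly* the posterior mean at the target. Hence, for every $n$, the best such curriculum of $n$ steps is as accurate as the best adaptive Bayesian learner with $n$ labels. This is special to a single target. With $L$ targets, every curriculum can be worse by a factor arbitrarily close to $L$. For arbitrary target spaces, $\Theta(m\log m)$ steps are sufficient, and in the worst case necessary, to match a posterior based on $m$ labels.

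## 1 Introduction

Active fine-tuning selects a few examples on which to adapt a pre-trained model to a task. Hübotter et al. (2024a) cast this problem as transductive active learning. They linearize the network, treat it as a Gaussian process (GP), and let their decision rule ITL pick the examples from a sample space $\mathcal S$ that are most informative about a target space $\mathcal A$. Their guarantees and later ones (Hübotter et al., 2024b, 2025; Mussmann, 2026) concern the GP posterior or an exact regularized fit.

A fine-tuning system computes neither. It passes the examples to an optimizer, which in test-time fine-tuning takes a single gradient step on each of them (Hardt & Sun, 2024; Hübotter et al., 2025). The difference matters even for linear models. Proposition 4.1 gives an instance where the posterior variance of ITL is arbitrarily small, while one epoch on the same data, in the order of selection, has constant error for all learning rates.

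**Curricula.** We keep the optimizer fixed and let the selection stage control the examples, their order and their learning rates. Like ITL in the GP setting, it sees embeddings but no labels. We call its output a *curriculum* and ask:

> *How close can a model trained by SGD on a curriculum come to the best Bayesian learner?*

The closest guarantees for SGD assume randomly ordered data and lose constant or logarithmic factors (Section 5). We find that for one target nothing is lost.

**Contributions**

- One epoch of SGD reproduces the GP posterior mean at any given target, for every kernel, dataset and noise level (Theorem 3.1). Optimal curriculum design for one target therefore reduces exactly to optimal experimental design (Corollary 3.2).
- One curriculum of length $O(m\log m)$ matches any design of size $m$ at all targets simultaneously (Theorem 3.3). The logarithm cannot be removed by any choice of data, order and learning rates, and $L$ targets can cost a factor arbitrarily close to $L$ (Theorem 3.4).
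- We give versions for bounded learning rates and for smooth networks. A dual statement shows that, if the order may depend on the labels, one epoch of SGD reaches the exact $\ell_2$-regularized minimizer of any differentiable convex loss of a scalar linear predictor (Section 4).

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite subsets of a domain $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^p$ be an embedding with $\|\phi(x)\|\le1$ on $\mathcal S$. Measuring weights and labels relative to the pre-trained model, we assume
$$f(x)=\phi(x)^\top\theta^\star,\qquad \theta^\star\sim\mathcal N(0,I).$$
Each query at $x\in\mathcal S$ returns $y=f(x)+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\rho^2)$, where $\rho>0$. Every centered GP on a finite domain has this form after rescaling.

**Background on Gaussian processes.** For a multiset $X=\{x_1,\dots,x_n\}$ in $\mathcal S$, write $\phi_i=\phi(x_i)$, $K=(\phi_i^\top\phi_j)_{ij}$ and $k_X(x)=(\phi_i^\top\phi(x))_i$. The posterior mean and variance are
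$$\mu_X(x)=k_X(x)^\top(K+\rho^2I)^{-1}y,\qquad \sigma_X^2(x)=\phi(x)^\top\Sigma_X\phi(x),$$
where $\Sigma_X=(I+\rho^{-2}\sum_i\phi_i\phi_i^\top)^{-1}$. The *irreducible uncertainty* $\eta_{\mathcal S}^2(x)=\mathrm{Var}[f(x)\mid f_{\mathcal S}]$ is the squared distance from $\phi(x)$ to the span of $\phi(\mathcal S)$. We write
$$\mathrm{OPT}_n(x)=\min_{|X|=n}\sigma_X^2(x).$$

**Training on a curriculum.** A *curriculum* of length $n$ is a sequence $\mathcal C=(x_t,\alpha_t)_{t\le n}$ with $x_t\in\mathcal S$ and $\alpha_t\ge0$, chosen independently of $\theta^\star$ and the noise. Starting from $\theta_0=0$, SGD queries a label $y_t$ at $x_t$ and takes one step on the squared loss:
$$\theta_t=\theta_{t-1}+\alpha_t\,(y_t-\phi_t^\top\theta_{t-1})\,\phi_t. \tag{1}$$
The last iterate predicts $\hat f_{\mathcal C}(x)=\phi(x)^\top\theta_n$. Its risk is
$$R_{\mathcal C}(x)=\mathbb E\big[(\hat f_{\mathcal C}(x)-f(x))^2\big],$$
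where the expectation includes any randomness in $\mathcal C$.

## 3 Main Results on Curricula

Fix a dataset $X$ and a target $x^\star$. The following procedure builds a curriculum from its last step to its first. We call it PEEL, since it removes one posterior weight at a time from the target embedding.

> **PEEL**
>
> 1. Compute $c=(K+\rho^2I)^{-1}k_X(x^\star)$. Set $U=\{i:c_i\ne0\}$ and $r=\phi(x^\star)$.
> 2. While $U\neq\emptyset$, choose $i\in U$ maximizing $\phi_i^\top r/c_i$. Put $x_i$ at the front of the curriculum with learning rate $c_i/(\phi_i^\top r)$. Then replace $r$ by $r-c_i\phi_i$ and remove $i$ from $U$.
> 3. Add the examples with $c_i=0$ at learning rate zero.

PEEL needs only kernel values, and it takes $O(n^2)$ operations once $c$ is known.

### 3.1 Gaussian Process Setting

**One target: exact inference.**

**Theorem 3.1 (One epoch computes the posterior mean).** *For every dataset $X$, target $x^\star$ and $\rho>0$, PEEL is well defined. Its curriculum $\mathcal C$ uses each example once, has learning rates in $[0,\rho^{-2}]$, and satisfies*
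$$\hat f_{\mathcal C}(x^\star)=\mu_X(x^\star)\qquad\text{for all labels }y\in\mathbb R^n.$$
*In particular, $R_{\mathcal C}(x^\star)=\sigma_X^2(x^\star)$.*

For a generic fixed order, one can solve for learning rates that produce the weights $c$. Those rates may be negative or arbitrarily large. The theorem shows that some order always avoids both defects. The reason is that a weighted average of the ratios $\phi_i^\top r/c_i$ over the remaining examples equals $\rho^2$ plus a square (Appendix A.2).

As a simple case, take $n$ copies of a unit-norm target. PEEL returns $\alpha_t=1/(t+\rho^2)$, the running average.

Let $\Lambda(x^\star)$ be the smallest $\ell_1$-norm of coefficients that express the projection of $\phi(x^\star)$ onto the span of $\phi(\mathcal S)$ in terms of $\phi(\mathcal S)$.

**Corollary 3.2 (Bayes-optimal fine-tuning).** *Let $n\ge1$.*

1. *The smallest risk at $x^\star$ among curricula of length $n$ equals $\mathrm{OPT}_n(x^\star)$. No learner with $n$ adaptive queries and an arbitrary predictor has smaller risk.*
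2. *If ITL with $\mathcal A=\{x^\star\}$ selects $n$ examples and PEEL orders them, then*
$$R_{\mathcal C}(x^\star)\le\underbrace{\eta_{\mathcal S}^2(x^\star)}_{\text{irreducible}}+\underbrace{(2+\rho^{-2})\big(\mathrm{OPT}_n(x^\star)-\eta_{\mathcal S}^2(x^\star)\big)}_{\text{reducible}}.$$
*Moreover, $\mathrm{OPT}_n(x^\star)-\eta_{\mathcal S}^2(x^\star)\le(1+\rho^2)\Lambda^2(x^\star)/n$.*

The joint search over examples, permutations and learning rates thus has the same value as the search over examples alone. Part 2 gives a polynomial-time procedure. Its analysis of greedy selection follows Mussmann (2026); the new point is that the bound holds for the model trained by SGD.

**Many targets: uniform convergence.** The order found by PEEL depends on the target. A single model can serve all targets if the curriculum is longer by a logarithmic factor.

**Theorem 3.3 (Uniform domination of a posterior).** *Let $X$ be a multiset of $m\geq1$ points of $\mathcal S$. There is a randomized curriculum $\mathcal C$ on the points of $X$, with learning rates at most $1/3$ and length*
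$$n\le\big\lceil4(1+\rho^{-2})(m+\rho^2)\log(1+m/\rho^2)\big\rceil,$$
*such that $R_{\mathcal C}(x)\le\sigma_X^2(x)$ for every $x\in\mathcal X$.*

No constant multiplies $\sigma_X^2$. Every bound on the convergence of the posterior variance to $\eta_{\mathcal S}^2$, such as Theorem 3.1 of Hübotter et al. (2024a), therefore transfers to SGD with its irreducible term unchanged.

**The price of sharing a model.** Since a good order removes all loss for one target, one might expect it to remove this logarithm too. It cannot.

**Theorem 3.4 (Lower bound for all curricula).** *Let $L\ge1$ and $\zeta\in(0,1/3)$. There is an instance with $|\mathcal A|=L$ and $|\mathcal S|=2^L$ such that the following holds for all $\rho>0$ and $n\ge\max\{1,\rho^2\}(12/\zeta^4)^{2L}$. Some design $X$ of size $n$ has*
$$\max_{x\in\mathcal A}\sigma_X^2(x)\le\frac{\rho^2}{n-2^L},$$
*whereas every curriculum of length $n$ has*
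$$\frac1L\sum_{x\in\mathcal A}R_{\mathcal C}(x)\ge(1-3\zeta)^2\,\frac{L\rho^2}{n}.$$

The theorem places no upper limit on the learning rates. Already two targets can cost a factor arbitrarily close to two.

To see that Theorem 3.3 is tight in $m$, fix $\rho$ and $\zeta=1/6$. Take the largest $L$ for which $m$ satisfies the size condition, so that $L=\Theta(\log m)$. Some design of size $m$ has variance at most $2\rho^2/m$ on $\mathcal A$. Once $L>8$, a curriculum that matches this needs $n\ge Lm/8$ steps. (Curricula shorter than $m$ can be padded with zero learning rates.)

In the hard instance, every label is informative about all $L$ targets, but the targets are learned on $L$ nested time scales. We show that no order lets these scales progress together, so each label serves essentially one target (Appendix A.5).

### 3.2 Agnostic Setting

The risk $R_{\mathcal C}$ also controls the error when the prior is wrong.

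**Corollary 3.5 (Error of the fine-tuned model).** *Let $\theta^\star$ be any fixed vector, and let the noise be independent and $\rho$-sub-Gaussian. For each deterministic curriculum and each $x$, with probability at least $1-\delta$,*
$$|\hat f_{\mathcal C}(x)-f(x)|\le\underbrace{\|\theta^\star\|\,\eta_{\mathcal S}(x)}_{\text{irreducible}}+\underbrace{\sqrt{\|\theta^\star\|^2+2\log(2/\delta)}\ \sqrt{R_{\mathcal C}(x)-\eta_{\mathcal S}^2(x)}}_{\text{reducible}},$$
*where $R_{\mathcal C}$ is the risk in the GP setting.*

For ITL followed by PEEL, the reducible term at $x^\star$ is $O(n^{-1/2})$. The argument is the fixed-design analysis of Vakili et al. (2021), applied to the weights that SGD gives to the labels.

## 4 Fine-Tuning of Neural Networks

**Does the order matter?** Learning rates alone cannot make up for a poor order.

**Proposition 4.1.** *For every $m\ge2$ there are $m$ examples and a target, all of unit norm, such that for all sufficiently small $\rho$ the following holds. ITL selects each example once in its first $m$ rounds, and PEEL then attains risk at most $2m\rho^2$. In contrast, even with learning rates tuned to the order:*

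1. *one epoch in the order of selection has risk at least $1/2$;*
2. *one epoch in uniformly random order has risk at least $1/4$;*
3. *training on at most $m^2/6$ i.i.d. draws from any distribution on $\mathcal S$ has risk at least $1/(2m)$.*

The examples form a chain of which only the first link overlaps with the target. ITL discovers the chain by moving away from the target, while SGD has to traverse it in the opposite direction.

**Can the learning rates be kept small?** When $\rho\ge1$, the rates in Theorem 3.1 are at most one, so no step overshoots its label. For smaller noise, this can be achieved with more steps and no additional labels.

**Proposition 4.2.** *For every dataset $X$ of size $m$ and every target $x^\star$, the value $\mu_X(x^\star)$ is computed exactly by $m\lceil\rho^{-2}\rceil$ steps of (1) that reuse the $m$ labels. The order and the rates are independent of the labels, and the rates lie in $[0,1]$. Conversely, for $\rho\le1$ and even $m$, there is an instance on which $m/(12\rho^2)$ such steps are necessary to reach risk $\sigma_X^2(x^\star)$.*

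**What if the network is not linear?** Let $F(x;\theta)$ be the change in the output of a network when its pre-trained weights are shifted by $\theta$. Let $\phi(x)=\nabla_\theta F(x;0)$ be the tangent embedding, and assume $\|\phi\|\le1$ on $X\cup\{x^\star\}$.

**Proposition 4.3.** *Run SGD on the losses $\frac12(y_t-F(x_t;\theta))^2$ with the $N=m\lceil\rho^{-2}\rceil$ steps of Proposition 4.2, and let $Y^2=\sum_{t\le N}y_t^2$. Suppose that $\nabla_\theta F(x;\cdot)$ is $M$-Lipschitz on $\{\|\theta\|\le2Y\}$ for all $x\in X\cup\{x^\star\}$, and that $9MNY\le1$. Then the last iterate $\tilde\theta_N$ satisfies*
$$|F(x^\star;\tilde\theta_N)-\mu_X(x^\star)|\le11\,MNY^2.$$

This is a perturbation bound of the lazy-training type (Chizat et al., 2019). For smooth networks with a linear output layer at random initialization in the tangent-kernel scaling, $M$ tends to zero as the width grows (Liu et al., 2020).

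**What about other losses?** PEEL fixes the target and works for all labels. Exchanging these roles gives a statement that fixes the labels and works for all targets. It covers, for example, binary cross-entropy.

**Theorem 4.4.** *Let $\ell_1,\dots,\ell_n:\mathbb R\to\mathbb R$ be convex and differentiable, and let $\lambda>0$. There are an order and learning rates in $[0,1/\lambda]$, depending on the losses, for which one epoch of unregularized SGD from zero ends exactly at*
$$\hat\theta=\arg\min_\theta\ \sum_i\ell_i(\phi_i^\top\theta)+\frac\lambda2\|\theta\|^2.$$

The lower bound of Theorem 3.4 is therefore the cost of fixing the curriculum before knowing either the target to be predicted or the labels.

**Consequences for task-driven learning.** Hübotter et al. (2024a) suggest fine-tuning a separate model for each query. A Bayesian learner with a fixed dataset gains nothing from this, but SGD does. On the instance of Theorem 3.4, reordering the *same* labeled examples for each query beats every shared curriculum by a factor close to $L$.

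Because PEEL ignores labels, one curriculum serves all output coordinates that share an embedding. With vector labels, (1) is the recurrence of delta-rule linear attention (Schlag et al., 2021). For keys of norm at most one and ridge parameter at least one, reordering the context and choosing gates in $[0,1]$ makes such a head agree at the query with a head that solves ridge regression (von Oswald et al., 2023).

## 5 Related Work

**Transductive active learning.** Directed selection goes back to MacKay (1992). Hübotter et al. (2024a,b) bound the posterior variance of ITL, and Mussmann (2026) proves an approximation ratio for the Bayes risk of greedy selection. Hübotter et al. (2025) bound the distance between one full-batch gradient step and the regularized minimizer by the change in the gradient. Wakayama (2026) studies the gap between the spectral filters of gradient descent and of Bayesian inference in test-time training. We know of no earlier result that makes this gap vanish through the order of the data.

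**SGD and ridge regression.** Early-stopped gradient flow is within a constant factor of the risk of ridge regression (Ali et al., 2019). Averaged SGD competes with ridge regression given logarithmically more samples (Zou et al., 2021). Geometrically decaying rates bring the last iterate within a logarithmic factor of the minimax rate (Ge et al., 2019), and have been analyzed under covariate shift (Wu et al., 2022). Theorem 3.3 uses this kind of schedule and covariance recursion, and sharpens the conclusion to domination in every direction with constant one. Theorems 3.1 and 3.4 concern arbitrary data sequences, which these works do not treat.

**Data order.** Iterative machine teaching steers SGD towards known parameters (Liu et al., 2017; Lessard et al., 2019) and is the closest precedent for Theorem 4.4. Lu et al. (2022) choose permutations that speed up optimization. The backward recursion of Lemma A.1 is the usual adjoint of SGD, used for data attribution by Hara et al. (2019).

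**Path length.** Our lower bound converts variance into an $\ell_1$-type length, as Elfving (1952) did for optimal designs. Separated eigenvalues are known to lengthen the path of gradient flow (Gupta et al., 2021). We need a lower bound on the length of *every* coordinate path, and obtain it for a hierarchical Laplacian in the style of Dyson (1969).

## 6 Limitations

**Model and optimizer.** Exactness holds for linear models whose prior is isotropic in the geometry of SGD. In such a model one could also evaluate $\mu_X(x^\star)$ directly. Our results describe what data selection can achieve through a fixed optimizer, and do not speed up GP inference. Theorem 3.4 does not cover weight averaging, momentum, mini-batches or reuse of labels.

**Few targets.** For fixed $\rho$, the worst-case overhead in labels is $1$ for one target and $\Theta(\log m)$ for $\Omega(\log m)$ targets. For $2\le L\ll\log m$, we show only that it lies between $\Omega(L)$ and $O(\log m)$.

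## 7 Conclusion and Future Work

In the linear Gaussian model of active fine-tuning, one well-ordered epoch of SGD performs exact Bayesian prediction at a chosen target. A model shared between targets needs logarithmically more labels in the worst case, and never more than that. It remains open whether the overhead for $L$ targets is always $O(L)$, and how much the order found by PEEL helps when a network learns new features.

# Appendices

## A Proofs of the Main Results

### A.1 The Backward Recursion

**Lemma A.1.** *Fix a deterministic curriculum and a point $x$. Set $r_n=\phi(x)$ and, for $t=n,\dots,1$,*
$$w_t=\alpha_t\,\phi_t^\top r_t,\qquad r_{t-1}=r_t-w_t\phi_t. \tag{2}$$
*Then $\hat f_{\mathcal C}(x)=\sum_tw_ty_t$ for all label values. Moreover,*
$$f(x)-\hat f_{\mathcal C}(x)=r_0^\top\theta^\star-\sum_tw_t\varepsilon_t,\qquad R_{\mathcal C}(x)=\|r_0\|^2+\rho^2\sum_tw_t^2. \tag{3}$$

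*Proof.* By (1),
$$r_t^\top\theta_t=r_t^\top\theta_{t-1}+w_t(y_t-\phi_t^\top\theta_{t-1})=r_{t-1}^\top\theta_{t-1}+w_ty_t.$$
Summing over $t$ gives the first claim. Substituting $y_t=\phi_t^\top\theta^\star+\varepsilon_t$ and $r_0=\phi(x)-\sum_tw_t\phi_t$ gives (3). ∎

### A.2 Proof of Theorem 3.1

Let $g=\phi(x^\star)-\sum_ic_i\phi_i$. The equation $(K+\rho^2I)c=k_X(x^\star)$ says that
$$\phi_i^\top g=\rho^2c_i\qquad\text{for all }i. \tag{4}$$
Throughout the procedure, $r=g+\sum_{j\in U}c_j\phi_j$. For nonempty $U$,
$$\sum_{i\in U}c_i^2\,\frac{\phi_i^\top r}{c_i}\overset{(i)}{=}\sum_{i\in U}c_i\,\phi_i^\top g+\Big\|\sum_{i\in U}c_i\phi_i\Big\|^2\overset{(ii)}{\ge}\rho^2\sum_{i\in U}c_i^2,$$
where $(i)$ inserts the expression for $r$, and $(ii)$ uses (4). The largest ratio $\phi_i^\top r/c_i$ is therefore at least $\rho^2$, so the chosen learning rate lies in $(0,\rho^{-2}]$.

With this rate, (2) gives example $i$ the weight $c_i$ and replaces $r$ by $r-c_i\phi_i$, exactly as PEEL does. Examples with $c_i=0$ receive weight zero. By Lemma A.1, $\hat f_{\mathcal C}(x^\star)=\sum_ic_iy_i=\mu_X(x^\star)$. ∎

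### A.3 Proof of Corollary 3.2

*Part 1.* Condition on the transcript of an adaptive learner that queried the multiset $X$. Then $f(x^\star)$ is Gaussian with variance $\sigma_X^2(x^\star)\ge\mathrm{OPT}_n(x^\star)$, which bounds the risk of every predictor from below. Theorem 3.1, applied to an optimal design $X^*$, attains this bound.

*Part 2.* Let $a$ be the projection of $\phi(x^\star)$ onto the span of $\phi(\mathcal S)$. Then $\sigma_X^2(x^\star)=\eta_{\mathcal S}^2(x^\star)+a^\top\Sigma_Xa$ for all $X$, and we may assume $a\ne0$.

For one target, ITL maximizes the logarithm of the ratio between successive posterior variances. It therefore greedily minimizes $v_t=a^\top\Sigma_ta$, where $\Sigma_t$ is its posterior covariance after $t$ rounds. Put
$$v^*=a^\top\Sigma_{X^*}a,\qquad b=\Sigma_ta,\qquad h=\max_{x\in\mathcal S}(\phi(x)^\top b)^2.$$
By Cauchy–Schwarz and $\Sigma_t\preceq I$,
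$$v_t^2=(a^\top b)^2\le v^*\,b^\top\Sigma_{X^*}^{-1}b\le v^*\,(v_t+nh/\rho^2).$$
The rank-one update formula gives $v_t-v_{t+1}\ge h/(1+\rho^2)$. For $t<n$ we have $v_t\ge v_{t+1}\ge v_n$, and so
$$\frac1{v_{t+1}}-\frac1{v_t}\ge\frac{h}{(1+\rho^2)v_t^2}\ge\frac1{(1+\rho^{-2})\,n}\Big(\frac1{v^*}-\frac1{v_n}\Big).$$
Summing over $t$ yields $v_n\le(2+\rho^{-2})v^*$. Theorem 3.1 transfers this bound to SGD.

For the last claim we use Maurey's sampling argument. Write $a=\sum_{x\in\mathcal S}d_x\phi(x)$ with $\|d\|_1=\Lambda$. Draw $n$ points independently with probabilities $|d_x|/\Lambda$, and predict $\frac\Lambda n\sum_i\mathrm{sign}(d_{x_i})\,y_i$. Each vector $\Lambda\,\mathrm{sign}(d_{x_i})\phi_i$ has mean $a$ and norm at most $\Lambda$. The risk is thus at most $\eta_{\mathcal S}^2(x^\star)+(1+\rho^2)\Lambda^2/n$, and Part 1 applies. ∎

### A.4 Proof of Theorem 3.3

Set
$$H=\frac1m\sum_{x\in X}\phi(x)\phi(x)^\top,\qquad \kappa=\frac m{\rho^2},\qquad \tau=1+\rho^2,\qquad \epsilon=\frac1{3\tau(1+\kappa)}.$$
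Then $0\preceq H\preceq I$ and $\Sigma_X=(I+\kappa H)^{-1}$. Let $n$ be the least integer with $(1+\epsilon)^n\ge1+\kappa$. Since $\log(1+\epsilon)\ge3\epsilon/4$, it satisfies the stated bound.

Draw each $x_t$ independently and uniformly from $X$, and use $\alpha_t=\epsilon(1+\epsilon)^{n-t}$. With $T_t=\sum_{j>t}\alpha_j$, we have
$$\alpha_t=\epsilon(1+T_t)\le\frac1{3\tau},\qquad 1+\kappa\le1+T_0\le\tfrac43(1+\kappa).$$

**Reduction to a scalar recursion.** The error matrix $C_t=\mathbb E[(\theta_t-\theta^\star)(\theta_t-\theta^\star)^\top]$ satisfies $C_0=I$ and
$$C_t=\mathbb E\big[(I-\alpha_t\phi_t\phi_t^\top)\,C_{t-1}\,(I-\alpha_t\phi_t\phi_t^\top)\big]+\alpha_t^2\rho^2H.$$
For $\lambda\in[0,1]$, define $g_0(\lambda)=1$ and
$$g_t(\lambda)=(1-2\alpha_t\lambda)\,g_{t-1}(\lambda)+\tau\alpha_t^2\lambda.$$
This is a convex combination of $g_{t-1}(\lambda)$ and $\tau\alpha_t/2$, so $0\le g_t\le1$.

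We claim that $C_t\preceq g_t(H)$. The recursion for $C_t$ is monotone in the Loewner order, so by induction we may replace $C_{t-1}$ by $g_{t-1}(H)$. Expanding the product and using $\phi_t^\top g_{t-1}(H)\phi_t\le1$ proves the claim. It remains to show that $g_n(\lambda)\le1/(1+\kappa\lambda)$, which is clear for $\lambda=0$.

**The scalar bound.** Let $\lambda>0$ and $Q_t=\prod_{j>t}(1-2\alpha_j\lambda)$. Then $Q_t-Q_{t-1}=2\alpha_t\lambda Q_t$, and
$$g_n(\lambda)=Q_0+\frac{\tau\epsilon}2\sum_{t=1}^n(1+T_t)(Q_t-Q_{t-1}).$$
The sum $\sum_tT_t(Q_t-Q_{t-1})$ is at most $T_0(1-Q_0)$. Exchanging the order of summation shows that it also equals
$$\sum_j\alpha_j(Q_{j-1}-Q_0)\le\sum_j\alpha_jQ_j=\frac{1-Q_0}{2\lambda}.$$
With $D=1+\min\{T_0,1/(2\lambda)\}$, we obtain $1-g_n(\lambda)\ge(1-Q_0)(1-\tau\epsilon D/2)$. Furthermore,
$$(1+\kappa\lambda)D\le1+T_0+\tfrac32\kappa\le3(1+\kappa),\qquad Q_0\le e^{-2\kappa\lambda}\le\frac1{1+2\kappa\lambda}.$$
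Hence
$$1-g_n(\lambda)\ge\frac{2\kappa\lambda}{1+2\kappa\lambda}\Big(1-\frac1{2(1+\kappa\lambda)}\Big)=\frac{\kappa\lambda}{1+\kappa\lambda}.$$
Thus $C_n\preceq\Sigma_X$, and $R_{\mathcal C}(x)=\phi(x)^\top C_n\phi(x)\le\sigma_X^2(x)$. ∎

### A.5 Proof of Theorem 3.4

We first rewrite the backward recursion as an averaging process and reduce to learning rates at most one. We then show that slow targets cannot move before fast ones have settled. This forces a long path, and a long path forces a large variance.

#### A.5.1 The instance

Let $\mathcal S=\{\pm1\}^L$ and $\chi_l(s)=s_l$. An *$l$-block* is a set of $2^l$ points that agree in the coordinates $l+1,\dots,L$. For $z\in\mathbb R^{\mathcal S}$, let $E_lz(s)$ be the mean of $z$ over the $l$-block containing $s$. Set
$$\epsilon=\zeta^3/3,\qquad q_l=\epsilon^{l-1}-\epsilon^l,\qquad P=\sum_{l=1}^Lq_lE_l,\qquad G=I-P.$$
We will use that
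$$\sum_{i\le l}q_i=1-\epsilon^l,\qquad \zeta^3q_l\ge2\epsilon^l. \tag{5}$$
The matrix $P$ is symmetric, has nonnegative entries, and has row sums $1-\epsilon^L$. Hence $G\succeq\epsilon^LI$ and $G_{ss}\le1$. Define the examples and the targets $a_1,\dots,a_L$ by
$$\phi(s)=G^{1/2}e_s,\qquad \phi(a_l)=2^{-L}G^{1/2}\chi_l.$$

Then $f(a_l)=2^{-L}\sum_ss_lf(s)$. Query each $s$ at least $\lfloor n/2^L\rfloor$ times and replace $f(s)$ by its sample mean. This estimates every target with mean squared error at most $\rho^2/(n-2^L)$, which proves the first claim.

#### A.5.2 Reduction to an averaging process

It suffices to treat deterministic curricula. For the target $a_l$, write the vectors in (2) as $r_{n-j}=2^{-L}G^{1/2}z_j^l$, so that $z_0^l=\chi_l$.

*Move $j$* corresponds to step $n+1-j$ of the curriculum. If that step has example $s$ and rate $\alpha$, the move changes only the value at $s$:
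$$z_j^l(s)=(1-\alpha)\,z_{j-1}^l(s)+\alpha\,Pz_{j-1}^l(s). \tag{6}$$
Let $\Delta_j^l$ be the absolute value of this change. The corresponding weight in (2) has absolute value $2^{-L}\Delta_j^l$, so (3) becomes
$$R_{\mathcal C}(a_l)=4^{-L}\Big[(z_n^l)^\top Gz_n^l+\rho^2\sum_j(\Delta_j^l)^2\Big]. \tag{7}$$

We may assume that $\sum_lR_{\mathcal C}(a_l)<\rho^2L^2/n$, since otherwise there is nothing to prove. Then (7) gives
$$\Delta_j^l<\frac{2^LL}{\sqrt n},\qquad \|z_n^l\|_\infty<\frac{\rho\,2^LL\,\epsilon^{-L/2}}{\sqrt n}.$$
Since $2^LL\le4^L/2$ and $\sqrt n\ge\max\{1,\rho\}\,(4/(\epsilon\zeta))^L$, it follows that
$$\Delta_j^l<\epsilon^L\zeta/2,\qquad \|z_n^l\|_\infty<\zeta/2. \tag{8}$$

Let $\bar z_j^l$ be the process (6) with each rate $\alpha$ replaced by $\min\{\alpha,1\}$. Its entries stay in $[-1,1]$.

**Lemma A.2.** *For all $j$ and $l$, $\|z_j^l-\bar z_j^l\|_\infty\le\zeta/2$.*

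*Proof.* We use induction on $j$. A move with $\alpha\le1$ applies the same map to both processes, and this map does not increase the maximum norm. After a move at $s$ with $\alpha>1$,
$$\bar z_j^l(s)=P\bar z_{j-1}^l(s),\qquad |z_j^l(s)-Pz_{j-1}^l(s)|=\frac{\alpha-1}\alpha\,\Delta_j^l.$$
By (8), the two values differ by at most $(1-\epsilon^L)\zeta/2+\epsilon^L\zeta/2=\zeta/2$. ∎

#### A.5.3 Separation of time scales

Define the *progress* of target $l$ by the pointwise product
$$u_j^l=1-\chi_l\,\bar z_j^l\in[0,2].$$
For an $l$-block $B$, let $\tau(B)$ be the first $j$ at which the mean of $u_j^l$ over $B$ exceeds $1-\zeta$. This time exists, because (8) and Lemma A.2 give $\|\bar z_n^l\|_\infty<\zeta$.

**Lemma A.3.** *Let $B$ be an $l$-block and let $l'>l$. For all $j\le\tau(B)$,*
$$u_j^{l'}\le\zeta\,\big(1-(\bar z_j^l)^2\big)\le\zeta\qquad\text{on }B.$$

*Proof.* At $j=0$, both sides of the first inequality vanish. Suppose that it holds at some $j<\tau(B)$. A move outside $B$ preserves it, so let the next move be at $s\in B$. Write $z=\bar z_j^l$, $z'=\bar z_j^{l'}$ and $u'=u_j^{l'}$.

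The set
$$\{(v,v')\in\mathbb R^2:\ 1-s_{l'}v'\le\zeta(1-v^2)\}$$
is convex and contains $(z(s),z'(s))$. The move replaces this pair by a convex combination of itself and $(Pz(s),Pz'(s))$. It is therefore enough to show that the latter pair lies in the set.

The coordinate $l'$ is constant on $B$, and $|z'|\le1$. By (5),
$$1-s_{l'}\,Pz'(s)\le\sum_{i\le l}q_i\,E_iu'(s)+2\epsilon^l. \tag{9}$$

The functions $1$ and $\chi_l$ are orthonormal under the uniform distribution on $B$. Since $j<\tau(B)$, we have $E_l(\chi_lz)(s)\ge\zeta$. Bessel's inequality gives
$$(E_lz(s))^2\le E_l(z^2)(s)-\zeta^2. \tag{10}$$
Consequently,
$$1-(Pz(s))^2\overset{(i)}{\ge}1-\epsilon^l-\sum_{i\le l}q_i\,(E_iz(s))^2\overset{(ii)}{\ge}\sum_{i\le l}q_i\,E_i(1-z^2)(s)+q_l\zeta^2, \tag{11}$$
where $(i)$ uses Jensen's inequality and $|z|\le1$, and $(ii)$ uses (5), Jensen's inequality for $i<l$, and (10) for $i=l$.

All averages in (9) and (11) are over subsets of $B$, where $u'\le\zeta(1-z^2)$. Also, $2\epsilon^l\le\zeta^3q_l$ by (5). The right side of (9) is thus at most $\zeta$ times the right side of (11), as required. ∎

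#### A.5.4 From separation to variance

For $s\in\mathcal S$, let $\tau_l(s)=\tau(B)$, where $B$ is the $l$-block containing $s$. Set $T_0(s)=0$ and $T_l(s)=\max_{i\le l}\tau_i(s)$. Let $W_l(s)$ be the set of moves $j$ that take place at $s$ and satisfy $T_{l-1}(s)<j\le T_l(s)$. These sets are pairwise disjoint as $(l,s)$ varies.

Lemma A.3 shows that $u_j^l(s)\le\zeta$ for all $j\le T_{l-1}(s)$. For $l=1$ this holds because $u_0^1=0$. We claim that
$$\sum_{j\in W_l(s)}\Delta_j^l\ \ge\ u^l_{\tau_l(s)}(s)-2\zeta. \tag{12}$$
If $\tau_l(s)\le T_{l-1}(s)$, the right side is negative. Otherwise $T_l(s)=\tau_l(s)$, and $\bar z^l(s)$ changes by at least $u^l_{\tau_l(s)}(s)-\zeta$ between the times $T_{l-1}(s)$ and $T_l(s)$. By Lemma A.2, the change in $z^l(s)$ is smaller by at most $\zeta$. This proves (12).

The time $\tau_l$ is constant on each $l$-block, and at that time the mean of $u^l$ over the block exceeds $1-\zeta$. Summing (12) over $s$ and $l$, and using disjointness, gives
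$$\sum_{j=1}^n\max_l\Delta_j^l\ \ge\ (1-3\zeta)\,L\,2^L.$$
By (7) and Cauchy–Schwarz,
$$\sum_lR_{\mathcal C}(a_l)\ \ge\ \rho^24^{-L}\sum_{j=1}^n\max_l(\Delta_j^l)^2\ \ge\ (1-3\zeta)^2\,\frac{\rho^2L^2}n.$$
Dividing by $L$ completes the proof. ∎

### A.6 Proof of Corollary 3.5

Split $r_0=r^\perp+r^\parallel$, where $r^\parallel$ is its projection onto the span of $\phi(\mathcal S)$. The recursion (2) leaves the orthogonal component unchanged, so $\|r^\perp\|=\eta_{\mathcal S}(x)$.

The weights $w_t$ are deterministic. By (3) and the sub-Gaussian tail bound, with probability at least $1-\delta$ the error is at most
$$\|\theta^\star\|\,\eta_{\mathcal S}(x)+\|\theta^\star\|\,\|r^\parallel\|+\sqrt{2\log(2/\delta)}\ \rho\|w\|.$$
Apply Cauchy–Schwarz to the last two terms, and use $\|r^\parallel\|^2+\rho^2\|w\|^2=R_{\mathcal C}(x)-\eta_{\mathcal S}^2(x)$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

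In $\mathbb R^m$, let the examples $s_1,\dots,s_m$ have embeddings
$$\phi(s_i)=(e_i-e_{i+1})/\sqrt2\quad(i<m),\qquad \phi(s_m)=e_m,$$
and let $\phi(x^\star)=e_1$. Since $e_1=\sqrt2\sum_{i<m}\phi(s_i)+\phi(s_m)$, one label per example gives posterior variance at most $2m\rho^2$.

For $0\le j<m$, let $V_j$ be the span of $\phi(s_1),\dots,\phi(s_j)$. The set $e_1+V_j$ consists of the vectors supported on the first $j+1$ coordinates whose entries sum to one. Its shortest element is $(e_1+\dots+e_{j+1})/(j+1)$. This vector has squared norm $1/(j+1)$ and is orthogonal to every example except $s_{j+1}$.

As $\rho\to0$, posterior variances converge to squared distances from spans. For small $\rho$, ITL therefore selects $s_1,\dots,s_m$ in this order, and Theorem 3.1 gives the upper bound.

Now consider any curriculum. In (2), a vector in $e_1+V_j$ can leave this set only at a step with example $s_{j+1}$. Hence, for $J\le m$, the risk is at least $1/J$ unless the curriculum contains $s_J,s_{J-1},\dots,s_1$ as a subsequence.

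Taking $J=2$ proves claims 1 and 2. For $n\le m^2/6$ independent draws from a distribution $\pi$, the subsequence with $J=m$ occurs with probability at most
$$\binom nm\prod_i\pi(s_i)\le\Big(\frac{en}{m^2}\Big)^m\le\frac12.$$
This proves claim 3. ∎

### B.2 Proof of Proposition 4.2

Let $E=\lceil\rho^{-2}\rceil$. Repeat each labeled example $E$ times and replace $\rho^2$ by $E\rho^2\ge1$. This leaves the ridge objective $\rho^{-2}\sum_i(y_i-\phi_i^\top\theta)^2+\|\theta\|^2$ unchanged, and hence also the posterior mean. Theorem 3.1 holds for all label values, so it gives the first claim.

For the converse, let $h=\rho^2/m$. Take $m/2$ copies of each of the two unit vectors $(\sqrt{1-h},\pm\sqrt h)$, and the target $e_2$. Then $\sigma_X^2(x^\star)=1/2$.

Consider $N$ steps with rates in $[0,1]$. By (2), $\|r_{t-1}\|^2\le\|r_t\|^2-w_t^2$, so $\sum_tw_t^2\le1$. Therefore
$$\|r_0\|\ge e_2^\top r_0\ge1-\sqrt h\sum_t|w_t|\ge1-\sqrt{hN}.$$
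By the first identity in (3), the risk is at least $\|r_0\|^2$ even if labels are reused. Risk $1/2$ thus requires $N\ge(1-2^{-1/2})^2/h\ge m/(12\rho^2)$. ∎

### B.3 Proof of Proposition 4.3

Let $\theta_t$ be the iterates of (1), and put $p_t=\phi_t^\top\theta_{t-1}$. Since $\alpha_t\le1$,
$$\|\theta_t\|^2\le\|\theta_{t-1}\|^2+\alpha_t(y_t^2-p_t^2),$$
and so $\|\theta_t\|\le Y$.

We show by induction that $\|\tilde\theta_t-\theta_t\|\le9tMY^2$, which is at most $Y$. The hypothesis gives $\|\tilde\theta_{t-1}\|\le2Y$. At this point,
$$\|\nabla F-\phi_t\|\le2MY\le\tfrac12,\qquad |F-\phi_t^\top\tilde\theta_{t-1}|\le2MY^2.$$
The nonlinear step from $\tilde\theta_{t-1}$ differs from the linear step by
$$\alpha_t\big[(y_t-\phi_t^\top\tilde\theta_{t-1})(\nabla F-\phi_t)-(F-\phi_t^\top\tilde\theta_{t-1})\,\nabla F\big].$$
This vector has norm at most $3Y\cdot2MY+2MY^2\cdot\frac32=9MY^2$. The linear step is non-expansive, which completes the induction.

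Finally, $\phi(x^\star)^\top\theta_N=\mu_X(x^\star)$ by Proposition 4.2. The error is therefore at most $2MY^2+9NMY^2\le11MNY^2$. ∎

### B.4 Proof of Theorem 4.4

Optimality gives $\hat\theta=\sum_ic_i\phi_i$ with $c_i=-\ell_i'(\phi_i^\top\hat\theta)/\lambda$. Give rate zero to the examples with $c_i=0$, and let $U$ be the set of the other examples that have not yet been used. We build the epoch from its first step and maintain
$$\hat\theta-\theta=\sum_{j\in U}c_j\phi_j,$$
which holds initially with $\theta=0$.

Suppose that $U\ne\emptyset$. Since
$$\sum_{i\in U}c_i\,\phi_i^\top(\hat\theta-\theta)=\|\hat\theta-\theta\|^2\ge0,$$
some $i\in U$ has $c_i\,\phi_i^\top(\hat\theta-\theta)\ge0$. As $\ell_i'$ is nondecreasing,
$$-c_i\,\ell_i'(\phi_i^\top\theta)\ \ge\ -c_i\,\ell_i'(\phi_i^\top\hat\theta)=\lambda c_i^2.$$
Hence $\alpha=-c_i/\ell_i'(\phi_i^\top\theta)$ lies in $(0,1/\lambda]$. A gradient step on example $i$ with this rate adds exactly $c_i\phi_i$ to $\theta$, so removing $i$ from $U$ preserves the invariant. When $U$ is empty, $\theta=\hat\theta$. ∎
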